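# Weak Behavioral Response and Long-Horizon Uniqueness in Multi-Population Epidemic Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Larsen, Martinez and Dayanıklı modeled socialization and vaccination in a stratified population as a mean field game, and proved that its Nash equilibrium is unique on short horizons. We study long horizons in terms of a responsiveness parameter $\varepsilon$, which compares the cost of illness with the costs of prevention. Suppose that the contact matrix is irreducible, that immunity wanes in every group, and that the guidelines are bounded away from zero and have bounded or slowly growing variation. For any number of groups and any reproduction number, we prove that the equilibrium is unique on every horizon once $\varepsilon$ is below a positive threshold. This threshold is not explicit, but it depends neither on the horizon nor on the initial state. A similar result holds for permanent immunity and eventually constant guidelines, with a threshold that depends on the initial state. For unrestricted guidelines we give an explicit uniqueness horizon. When the groups share a recovery rate $\gamma$ and a waning rate $\eta<\gamma/2$, and transmission is bounded by $b\ge2\gamma$, it is sharp up to an additive constant: the first horizon at which uniqueness can fail is $\log(1/\varepsilon)/(b-\gamma-\eta)+O(1)$ as $\varepsilon\to0$.

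## Introduction

People who distance or vaccinate during an outbreak are reacting to a risk that their own choices help to create. Mean field games (MFGs) describe this feedback through a Nash equilibrium [3, 4]. Comparing two mitigation policies in such a model is meaningful only if each policy determines one equilibrium, over a period long enough to contain the epidemic.

Liu, Yang, Larsen, Martinez and Dayanıklı [1] introduced an MFG with several groups, two preventive controls and waning immunity. Their main theorem gives a unique solution of the associated forward-backward ordinary differential equation (FBODE) system when the horizon $T$ is small. A later version with linear vaccination costs and permanent immunity also uses a short-time condition, there to obtain existence [2]. Uniqueness on all horizons is known for a social distancing game with SI dynamics [5]. For general finite-state games it has been obtained from monotone costs [6, 7], from strongly monotone costs with an additive interaction in the rates [8], and from discounting with regularization [9]. None of these results covers the model of [1], which is undiscounted and whose interaction multiplies the control in the infection rate.

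In this work we replace the short-time condition in two ways. For irreducible contacts, waning immunity and positive guidelines of controlled variation, we prove uniqueness on all horizons under a smallness condition on the behavioral response that does not involve $T$ (Theorem 2). The epidemic itself may be arbitrarily supercritical. For arbitrary contacts, costs and continuous guidelines, we prove uniqueness up to an explicit horizon (Theorem 3). In a range of rates that includes those of [1], this horizon is optimal up to an additive constant as the response becomes weak (Theorem 4).

## Multi-Population Mean Field Game

An equilibrium is a fixed point of two operations. A forward equation turns individual incentives into an epidemic, and a backward equation turns the epidemic into incentives. The usual contraction estimate for their composition grows exponentially in $T$, so weak coupling alone only postpones its failure.

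We compare two rates instead. Waning immunity makes the influence of a future outbreak on present incentives decay exponentially. Under the hypotheses of Theorem 2(i), the influence of present behavior on the future epidemic grows at a smaller exponential rate, provided that errors are measured relative to prevalence. A weighted norm, as in the Lyapunov–Perron method, then gives a contraction on every horizon. A guideline close to zero can reverse this comparison, which leads to the example behind Theorem 4.

## Model

We use the model of [1] with an arbitrary number $K$ of groups.

### Population Structure

Group $k\in[K]$ has mass $m^k>0$, with $\sum_k m^k=1$. The connection strength between groups $k$ and $l$ is $w(k,l)\in[0,1]$. The proportions of susceptible, infected and recovered individuals in group $k$ are $S^k_t,I^k_t,R^k_t$, and their initial values are given.

### Controls and State Transitions

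An individual chooses measurable Markov controls: a socialization level $\alpha_t\in[0,1]$ and, when susceptible, a bounded vaccination level $\nu_t\ge0$. In group $k$ the transitions $\mathsf S\to\mathsf I$, $\mathsf S\to\mathsf R$, $\mathsf I\to\mathsf R$ and $\mathsf R\to\mathsf S$ have rates $\alpha_tf^k_t$, $\kappa^k\nu_t$, $\gamma^k$ and $\eta^k$, where
$$f^k_t=\beta^k\sum_l w(k,l)\,m^l\,\bar\alpha^l_t(\mathsf I)\,I^l_t .$$
Here $\bar\alpha^l_t(\mathsf I)$ is the average socialization of the infected in group $l$. We assume $\beta^k,\gamma^k,\kappa^k>0$ and $\eta^k\ge0$.

### Public Health Policies and Individual Objectives

The guidelines $\lambda^{k,e}:[0,\infty)\to[0,1]$, $e\in\{\mathsf S,\mathsf I,\mathsf R\}$, are continuous. An individual of group $k$, with state process $X$, minimizes
$$\mathbb E\int_0^T\Big[\big(c^k_\lambda(\lambda^{k,\mathsf S}_t-\alpha_t)^2+c^k_\nu\nu_t^2\big)\mathbf 1_{\mathsf S}(X_t)+\big((\lambda^{k,\mathsf I}_t-\alpha_t)^2+c^k_{\mathsf I}\big)\mathbf 1_{\mathsf I}(X_t)+(\lambda^{k,\mathsf R}_t-\alpha_t)^2\mathbf 1_{\mathsf R}(X_t)\Big]dt,$$
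with positive cost coefficients. The authority-indifferent groups of [1] are those with the constant guidelines $(1,\xi_{\mathsf I},1)$. We fix a unit of time and define the *responsiveness* $\varepsilon$ by
$$a^k=\frac{c^k_{\mathsf I}}{2\gamma^kc^k_\lambda},\qquad v^k=\frac{(\kappa^k)^2c^k_{\mathsf I}}{2\gamma^kc^k_\nu},\qquad \varepsilon=\max_k\max\{a^k,v^k\}.$$

### Equilibrium Notion

A family of controls is a Nash equilibrium if each group's control is optimal against the forces of infection $f$ that the family generates. We identify equilibria whose controls agree at almost every time on all occupied states.

## Results and Discussion

### Equilibrium Characterization

Let $u^k_t(e)$ be the value function. The incentives to avoid infection and to vaccinate are
$$x^k=\frac{\gamma^k}{c^k_{\mathsf I}}\big(u^k(\mathsf I)-u^k(\mathsf S)\big),\qquad y^k=\frac{\gamma^k}{c^k_{\mathsf I}}\big(u^k(\mathsf S)-u^k(\mathsf R)\big).$$
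We write $z=(x,y)$ and $d=x+y$. We omit group indices when possible, and products of vectors are taken componentwise. Set
$$B^{kl}_t=\beta^kw(k,l)m^l\lambda^{l,\mathsf I}_t,\qquad H_t(\xi)=\min_{\alpha\in[0,1]}\Big\{\alpha\xi+\frac{(\lambda^{\mathsf S}_t-\alpha)^2}{2a}\Big\}.$$
The forward part of the FBODE is
$$\dot I=qS-\gamma I,\qquad \dot R=\gamma I+vyS-\eta R,\qquad S=1-I-R,\qquad f=BI,\qquad q=f(\lambda^{\mathsf S}-afx)^+, \tag{1}$$
and the backward part, with $z_T=0$, is
$$-\dot x=\gamma(1-d)-H_t(fx)+\tfrac12vy^2,\qquad -\dot y=H_t(fx)-\tfrac12vy^2-\eta y. \tag{2}$$
This is the system of [1] in normalized variables, with the constraint $\alpha\ge0$ made explicit.

Let $\mathbb D=\{(x,y):x,y\ge0,\ x+y\le1\}$ and $\mathcal K_T=C([0,T];\mathbb D^K)$. Given $z\in\mathcal K_T$, solve (1), insert the resulting $f$ in (2), and call the solution $\mathcal Tz$.

**Proposition 1.** *The map $\mathcal T$ sends $\mathcal K_T$ into itself. Its fixed points correspond bijectively to Nash equilibria, through*
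$$\hat\alpha(\mathsf S)=(\lambda^{\mathsf S}-afx)^+,\qquad \hat\alpha(\mathsf I)=\lambda^{\mathsf I},\qquad\hat\alpha(\mathsf R)=\lambda^{\mathsf R},\qquad\kappa\hat\nu=vy .$$
*Every nonempty closed convex subset of $\mathcal K_T$ that $\mathcal T$ maps into itself contains a fixed point.*

In particular an equilibrium exists on every horizon. This is the standard compactness argument for finite-state games; see for example [6].

Our estimates use the quantities
$$\mu=\min_k\min\Big\{\eta^k,\frac{(\gamma^k)^2}{\gamma^k+2\eta^k}\Big\},\qquad \varpi^k=1+\min\Big\{1,\frac{\gamma^k}{2\eta^k}\Big\},\qquad |z|=\max_k\max\Big\{|y^k|,|d^k|,\frac{|x^k|}{\varpi^k}\Big\},$$
with $\varpi^k=2$ when $\eta^k=0$. In this norm $\mathbb D^K$ has diameter 1, and $|x^k|\le2|z|$. All other vectors carry the maximum norm. We write $\operatorname{Var}_{[s,t]}\lambda$ for the total variation of $\lambda=(\lambda^{k,\mathsf S},\lambda^{k,\mathsf I})_{k\in[K]}$ on $[s,t]$.

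### Uniqueness on Every Horizon

**Theorem 2.** *Assume that $w$ is irreducible (with $w(1,1)>0$ if $K=1$), and that $\lambda^{k,\mathsf S}_t,\lambda^{k,\mathsf I}_t\ge\lambda_*>0$ for all $k$ and $t$.*

*(i) Waning immunity. Let $\eta^k>0$ for all $k$. There are $\theta_0,c_0,C_0>0$, depending only on $\lambda_*$ and $(m,w,\beta,\gamma,\eta)$, with the following property. Suppose that for some $V\ge0$,*
$$\operatorname{Var}_{[s,t]}\lambda\le V+\theta_0(t-s)\quad\text{for all }s<t,\qquad\text{and}\qquad\varepsilon\le c_0e^{-C_0V}.$$
*Then for every $T>0$ and every initial state there is exactly one equilibrium $z^T$. Moreover, for all $z\in\mathcal K_T$, $n\ge0$ and $t\le T\le T'$,*
$$|(\mathcal T^nz)_t-z^T_t|\le2^{-n}e^{\mu t/2},\qquad |z^{T'}_t-z^T_t|\le2e^{-\mu(T-t)/2}. \tag{3}$$

*(ii) Permanent immunity. Let $\eta^k=0$ and $S^k_0>0$ for all $k$, and let the guidelines be constant after some time. There is $\varepsilon_0>0$, depending only on $(m,w,\beta,\gamma)$, the guidelines and the initial state, such that for $\varepsilon\le\varepsilon_0$ there is exactly one equilibrium on every horizon.*

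Part (i) covers constant guidelines, schedules with finitely many monotone changes, and sufficiently slow seasonal changes. By (3), alternating the forward and backward equations converges from any starting guess. Also, the choice of horizon has an exponentially small effect on earlier incentives.

### The Uniqueness Horizon under Unrestricted Guidelines

The next result needs no assumption beyond those of the model. Choose $b>0$ with $\sum_lB^{kl}_t\le b$ for all $k$ and $t$, and put
$$\sigma=\max_k\max\{b-\gamma^k,\gamma^k-\eta^k\}-\mu,\qquad J_t=\min\Big\{1,\ e^{(b-\min_k\gamma^k)t}\max_kI^k_0\Big\}.$$

**Theorem 3.** *There is exactly one equilibrium on $[0,T]$ whenever*
$$\Theta(T):=b\int_0^T\!\!\int_0^se^{\sigma(s-r)}\max_k\max\{2a^kb^2J_r^2,\ v^k\}\,dr\,ds<1 .$$

To state its sharpness, fix $b,\gamma,\eta$. Consider all instances of the model with $\gamma^k=\gamma$, $\eta^k=\eta$, $\sum_lB^{kl}_t\le b$ and responsiveness at most $\varepsilon$. Let $T^*(\varepsilon)$ be the infimum of the horizons on which some such instance has two equilibria.

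**Theorem 4.** *Let $b\ge2\gamma$ and $0\le\eta<\gamma/2$. There is $C=C(b,\gamma,\eta)$ such that, for all sufficiently small $\varepsilon$,*
$$\Big|T^*(\varepsilon)-\frac{\log(1/\varepsilon)}{b-\gamma-\eta}\Big|\le C .$$
*The upper bound is given by a two-group instance with $w\equiv1$ and $\operatorname{Var}_{[0,\infty)}\lambda\le4$. It has two equilibria on every horizon $T\ge\log(1/\varepsilon)/(b-\gamma-\eta)+C$. For each such $\varepsilon$ and $T$, two equilibria persist when every guideline is replaced by its maximum with a sufficiently small $\lambda_*>0$.*

Consequently, the bound on $\varepsilon$ in Theorem 2(i) cannot be dropped, and it cannot be chosen independently of $\lambda_*$.

For the six-group calibration of [1] we may take $b=0.4$, $\gamma=0.143$, $\eta=0.004$, $I_0^k=0.01$, $a^k\le3.7$ and $v^k\le0.0042$. This includes both vaccination cost regimes. With $g=b-\gamma\ge\sigma$,
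$$\Theta(T)\le \frac b{g^2}\big(0.0042\,e^{gT}+3.7\cdot10^{-4}\,b^2e^{2gT}\big).$$
Since $e^{12g}<22$, we get $\Theta(12)<0.74$. The equilibrium is therefore unique for $T\le12$ days under every continuous guideline. By comparison, the contraction constant in the proof of [1] exceeds 1 at $T=1$ day, where its factors $A_2$ and $B_2$ are at least $7$ and $0.2$.

### Discussion

Theorems 2 and 4 separate two kinds of policy. Under the hypotheses of Theorem 2, expectations cannot select between epidemics, however far ahead individuals look. Under a nearly complete lockdown they can. In the example of Theorem 4, susceptible individuals who expect no later outbreak isolate completely, and none occurs. If they expect an outbreak, avoiding infection now is worth less, they accept a few contacts, and those contacts start it.

Our results have the following limitations. The thresholds in Theorem 2 come from compactness arguments and may depend on $K$. We have not shown that the calibrated costs of [1] satisfy them, so for those costs we prove uniqueness only in the range of Theorem 3. We do not know whether the variation bound is necessary. Theorem 2 does not treat populations in which only some groups lose immunity, and we do not consider the extension with mortality in [1].

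# Supporting Information

When two solutions are compared, the second carries a bar and $\Delta$ denotes their difference. Differential inequalities hold almost everywhere. At almost every time, the maximum of finitely many Lipschitz functions has the same derivative as any function that attains it. We write $\Gamma=\operatorname{diag}(\gamma^k)$.

## A. Equilibrium Characterization and the Backward Estimate

The function $H_t$ is nondecreasing and 1-Lipschitz. For $\xi\ge0$ its minimizer is $(\lambda^{\mathsf S}_t-a\xi)^+$, and
$$\max\{0,\ \lambda^{\mathsf S}_t\xi-\tfrac12a\xi^2\}\le H_t(\xi)\le\lambda^{\mathsf S}_t\xi .\tag{4}$$
Adding the two equations in (2) gives
$$-\dot d=\gamma(1-d)-\eta y. \tag{5}$$

**Proof of Proposition 1.** Fix a bounded measurable $f\ge0$. After division by $c_{\mathsf I}/\gamma$, the Hamilton–Jacobi–Bellman equations are
$$-\dot u(\mathsf S)=H_t(fx)-\tfrac12v(y^+)^2,\qquad-\dot u(\mathsf I)=\gamma(1-d),\qquad-\dot u(\mathsf R)=\eta y .$$
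For $y\ge0$ their differences give (2). On the three sides of $\mathbb D$ we have, respectively, $-\dot x\ge0$ when $x=0$, $-\dot y\ge0$ when $y=0$, and $-\dot d\le0$ when $d=1$. Hence the solution exists on $[0,T]$ and stays in $\mathbb D$.

By Dynkin's formula, the cost of a control exceeds the value by the expected time integral of the gap between its Hamiltonian and the minimal Hamiltonian. Each Hamiltonian is strictly convex in the control. So a control is optimal exactly when it equals the stated minimizer almost everywhere on occupied states.

In equilibrium, therefore, $f=BI$ almost everywhere and (1)–(2) hold. Conversely, every solution of (1)–(2) gives an equilibrium. The flow $I$ determines $z$ through (2), so distinct fixed points give distinct equilibria.

For $z\in\mathcal K_T$, the vector field in (1) is Lipschitz on the product of probability simplices and leaves it invariant. By Grönwall's inequality, $\mathcal T$ is continuous. Its image is bounded and equi-Lipschitz, so the last assertion follows from the Arzelà–Ascoli and Schauder theorems. ∎

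The next estimate is an analytic form of a coupling argument for the individual's Markov chain; compare [8, Lemma 2].

**Lemma A.1.** *Let $z,\bar z$ be $\mathbb D^K$-valued solutions of (2) with continuous forces $f,\bar f\ge0$ and arbitrary terminal values. Then*
$$|\Delta z_t|\le e^{-\mu(T-t)}|\Delta z_T|+\int_t^Te^{-\mu(s-t)}|\Delta f_s|\,ds .$$

**Proof.** Fix a group. Write
$$H_t(fx)-H_t(\bar f\bar x)=\tilde q\,\Delta x+e,\qquad \tfrac12v(y^2-\bar y^2)=\tilde v\,\Delta y,$$
where $\tilde q,\tilde v\ge0$ and $|e|\le|\Delta f|$. With a prime denoting $-d/dt$,
$$\begin{aligned}
\Delta y'&=-(\tilde q+\tilde v+\eta)\Delta y+\tilde q\,\Delta d+e,\\
\Delta d'&=-(\gamma+\eta)\Delta d+\eta\,\Delta x,\\
\Delta x'&=-(\gamma+\tilde q+\tilde v)\Delta x-\gamma\,\Delta y+\tilde v\,\Delta d-e .
\end{aligned}$$
Let $N=\max\{|\Delta y|,|\Delta d|,|\Delta x|/\varpi\}$. There are three cases.

- If $|\Delta y|=N$, then $N'\le-\eta N+|e|$.
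- If $|\Delta d|=N$, then $N'\le-(\gamma+\eta-\eta\varpi)N\le-\gamma N/2$.
- If $|\Delta x|=\varpi N$, then $N'\le-\gamma(1-1/\varpi)N+|e|$.

Since $\gamma(1-1/\varpi)=\min\{\gamma/2,\gamma^2/(\gamma+2\eta)\}$ and $\mu\le\gamma/2$, all cases give $N'\le-\mu N+|\Delta f|$. Integration completes the proof. ∎

## B. Sensitivity of the Epidemic

Throughout this section, $w$ is irreducible, every $\eta^k$ is positive, and $\lambda_t\in[\lambda_*,1]^{2K}$.

### Constant guidelines without behavioral response

With constant guidelines and $z=0$, system (1) becomes
$$\dot S=-S(AI)+\eta R,\qquad\dot I=S(AI)-\gamma I,\qquad\dot R=\gamma I-\eta R, \tag{6}$$
where $A=\operatorname{diag}(\lambda^{\mathsf S})B$ is irreducible. Let $\Lambda$ be the Perron eigenvalue of $A-\Gamma$.

We need the following auxiliary fact for all waning rates, so we include a proof. The case $\Lambda\le0$ is classical, and local stability of the endemic state is proved in [10]. Global stability is proved under additional parameter conditions in [11, 12]. The weighting of the groups below follows [13].

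**Lemma B.1.** *If $\Lambda\le0$, every solution of (6) satisfies $(I,R)\to0$. If $\Lambda>0$, there is a positive steady state that attracts every solution with $I_0\ne0$, and its Jacobian in the variables $(I,R)$ has spectrum in the open left half-plane.*

**Proof.** If $I_0\ne0$, then irreducibility and $\eta^k>0$ make all coordinates positive for $t>0$.

**Step 1 (The case $\Lambda\le0$).** Let $\pi>0$ be a left Perron vector of $A-\Gamma$. Then
$$\frac d{dt}\,\pi\cdot I=\Lambda\,\pi\cdot I-\sum_k\pi^k(1-S^k)(AI)^k,$$
which is negative for $t>0$ unless $I\equiv0$. LaSalle's principle gives $I\to0$, and then $R\to0$.

**Step 2 (The steady state).** Let $\Lambda>0$. Steady states correspond to fixed points of the increasing map
$$I\mapsto\frac{AI}{\gamma+(1+\gamma/\eta)AI}.$$
If $\phi>0$ is a right Perron vector and $h>0$ is small, this map sends the box $[h\phi,1]$ into itself. Brouwer's theorem gives a positive steady state $(S_*,I_*,R_*)$. Put $F_*=AI_*$ and $j_*=S_*F_*=\gamma I_*=\eta R_*$.

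Suppose that its Jacobian has an eigenvalue $\omega$ with $\operatorname{Re}\omega\ge0$. Eliminating the $R$ component of an eigenvector leaves a vector $\zeta\neq0$ with
$$\Big(\omega+\gamma+F_*+\frac{\gamma F_*}{\omega+\eta}\Big)\zeta=S_*(A\zeta).$$
Take $k$ maximizing $|\zeta^k|/I^k_*$. The $k$th entry on the right has modulus at most $\gamma^k|\zeta^k|$. The one on the left has modulus at least $(\gamma^k+F^k_*)|\zeta^k|$, a contradiction.

**Step 3 (A Lyapunov function).** In each group let $s=S/S_*$, $i=I/I_*$, $r=R/R_*$ and $F=(AI)/F_*$. With $\Phi(u)=u-1-\log u$, define
$$\mathcal V^k=S_*\Phi(s)+I_*\Phi(i)+I_*R_*\int_1^r\psi(u)\,du,\qquad \psi(u)=\begin{cases}(u-1)/S_*,&u\ge1,\\ 1-1/u,&u<1.\end{cases}$$
This function is $C^1$ and nonnegative, and it tends to infinity at the boundary of the simplex. Conservation of mass gives
$$E:=I_*(i-r)=S_*(1-s)+(1-S_*)(1-r).$$
We have $(\dot S,\dot I,\dot R)=j_*(r-Fs,\ Fs-i,\ i-r)$. Using $1-Fs/i\le-\log(Fs/i)$, we obtain
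$$\frac{\dot{\mathcal V}^k}{j_*}=F-i+1-\frac{Fs}i+r-\frac rs+\psi(r)E\le\Phi(F)-\Phi(i)+D, \tag{7}$$
where $D=r-r/s-\log s+\psi(r)E$. We claim that $D<0$ unless $r=s=1$.

*Case $r\ge1$.* Here
$$D=-\Phi(1/s)-(r-1)\frac{(s-1)^2}s-\frac{1-S_*}{S_*}(r-1)^2 .$$

*Case $r<1\le s$.* Since $S_*<1/s$, we have $E=1-r-S_*(s-r)>-r(1-1/s)$. Thus $\psi(r)E<(1-r)(1-1/s)$, and $D<-\Phi(1/s)\le0$.

*Case $r<1$ and $s<1$.* Put $G=r-r/s-\log s$. Maximizing over $s$ gives
$$G\le\Phi(r)<\frac{1-r}r(1-r).$$
Next let $u=s^{-1/2}>1$. The inequality $-\log s\le(1-s)/\sqrt s$ gives $G/(1-s)\le u(1-ru)$. This is nonpositive if $ru\ge1$. Otherwise $u<1/r$ and $1-ru<1-r$. In both situations,
$$G\le\frac{1-r}r(1-s).$$
Averaging the two bounds on $G$ with weights $1-S_*$ and $S_*$ yields $G<-\psi(r)E$. The claim follows.

Finally, $F^k=\sum_lP^{kl}i^l$ for the irreducible stochastic matrix $P^{kl}=A^{kl}I^l_*/F^k_*$. Let $\pi>0$ be its stationary law. Jensen's inequality gives $\sum_k\pi^k\Phi(F^k)\le\sum_k\pi^k\Phi(i^k)$. By (7), the function $\sum_k\pi^k\mathcal V^k/j_*^k$ has negative derivative except at the steady state. Its sublevel sets are compact subsets of the interior, so every positive solution converges to that state. ∎

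### Errors relative to prevalence

Assume $\varepsilon\max_k\beta^k<\lambda_*$, so that the positive part in (1) is inactive, and let $I_0\neq0$. Put
$$\iota=\sum_kI^k,\qquad n=I/\iota,\qquad\alpha=\lambda^{\mathsf S}-ax\,\iota Bn,\qquad M=\operatorname{diag}(\alpha S)B-\Gamma,\qquad\chi=\sum_k(Mn)^k .$$
Then (1) reads
$$\dot R=\iota\gamma n+vyS-\eta R,\qquad\dot\iota=\chi\iota,\qquad\dot n=Mn-\chi n. \tag{8}$$
The right-hand side is polynomial in $X=(R,\iota,n)$, in $\lambda$, and in $c=(ax,vy)\in[0,\varepsilon]^{2K}$. It leaves invariant the compact set
$$\mathcal X=\Big\{(R,\iota,n):\ R\ge0,\ \iota\ge0,\ n\ge0,\ \sum_kn^k=1,\ \iota n+R\le1\Big\},$$
which includes points with $\iota=0$.

Let $\partial$ denote differentiation along a line segment in $\mathcal K_T$, and set $W=(\partial I/\iota,\partial R)$. Differentiating (1) gives $W_0=0$ and
$$\dot W=\mathcal AW+\begin{pmatrix}-a\iota(Bn)^2S\,\partial x\\ vS\,\partial y\end{pmatrix}, \tag{9}$$
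where
$$\mathcal A=\begin{pmatrix}\operatorname{diag}\big((\lambda^{\mathsf S}-2axf)S\big)B-\operatorname{diag}(q+\gamma)-\chi\,\mathrm{Id}&-\operatorname{diag}(\alpha Bn)\\ \iota\operatorname{diag}(\gamma-vy)&-\operatorname{diag}(\eta+vy)\end{pmatrix}.$$
The matrix $\mathcal A$ is also polynomial in $(X,\lambda,c)$. Let $U(t,s)$ be its propagator along a solution of (8).

**Lemma B.2.** *For every $\delta>0$ there are $r_0,C_1>0$, depending only on $\delta$, $\lambda_*$ and $(m,w,\beta,\gamma,\eta)$, such that the following holds for $\varepsilon\le r_0$. Along every solution of (8) in $\mathcal X$, for all $s\le t$,*
$$\|U(t,s)\|\le\exp\Big(\delta(t-s)+C_1\big(1+\operatorname{Var}_{[s,t]}\lambda\big)\Big).$$

**Proof. Step 1 (Frozen coefficients).** Let $\lambda$ be constant and $c=0$. We show that, from every point of $\mathcal X$, the matrix $\mathcal A_t$ converges to a matrix with spectrum in the closed left half-plane.

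If $\Lambda>0$ and $\iota_0>0$, Lemma B.1 gives convergence to the positive steady state. There $\chi=0$, and $\mathcal A$ is similar to the Jacobian in that lemma.

In all other cases $(R,\iota)\to0$, so $M_t\to M_\infty=A-\Gamma$. Let $n_*$ be the normalized right Perron vector of $M_\infty$. By the Perron–Frobenius theorem, the normalization of $e^{LM_\infty}n$ tends to $n_*$ as $L\to\infty$, uniformly over the simplex. Apply continuous dependence on $[t-L,t]$, and let first $t$ and then $L$ tend to infinity. This gives $n_t\to n_*$ and $\chi_t\to\Lambda$. The limit of $\mathcal A_t$ is block triangular, with diagonal blocks $M_\infty-\Lambda\,\mathrm{Id}$ and $-\operatorname{diag}(\eta)$, as required.

In either case there is a norm in which $\|e^{t\mathcal A_\infty}\|\le e^{\delta t/4}$. Grönwall's inequality then gives $\|U(t,0)\|=O(e^{\delta t/2})$. So for each pair $(X,\lambda)$ there is $L>0$ with $\|U(L,0)\|<e^{\delta L}$.

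**Step 2 (Uniformity).** We use the covering argument of Fenichel's uniformity lemma [14]. By continuous dependence, each pair $(X,\lambda)$ has a radius $r>0$ such that the bound $e^{\delta L}$ holds over any interval of length $L$ on which:

- the solution starts within $r$ of $X$;
- the guidelines stay within $2r$ of $\lambda$;
- $|c|\le r$.

Finitely many of the corresponding open $r$-balls cover $\mathcal X\times[\lambda_*,1]^{2K}$. Let $L_0$ be the largest of their times. Choose $r_0\le1$ smaller than all their radii and than $\lambda_*/\max_k\beta^k$.

Starting at $s$, cut $[s,t]$ into consecutive intervals. Each has the length $L$ of a ball containing $(X,\lambda)$ at its left endpoint, except that the last may be incomplete. On a complete interval where $\lambda$ has variation at most $r_0$, the propagator has norm at most $e^{\delta L}$. There are at most $1+r_0^{-1}\operatorname{Var}_{[s,t]}\lambda$ other intervals, and on each the norm is at most $e^{L_0\sup\|\mathcal A\|}$. Multiplying these bounds proves the lemma, with $C_1=L_0\sup\|\mathcal A\|/r_0$. ∎

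## C. Uniqueness on Every Horizon

**Proof of Theorem 2.** If $I_0=0$, then $f=0$ for every $z$. The map $\mathcal T$ is constant, and (3) follows from Lemma A.1. Assume from now on that $I_0\ne0$.

**Step 1 (Contraction under waning immunity).** Here $\mu>0$. Apply Lemma B.2 with $\delta=\mu/8$, and put $\theta_0=\mu/(8C_1)$. For $\varepsilon\le r_0$, the variation hypothesis gives
$$\|U(t,s)\|\le e^{C_1(1+V)}e^{\mu(t-s)/4}.$$
Take $z,\bar z\in\mathcal K_T$. The source in (9) is at most $C\varepsilon|\Delta z|$, and $|\partial f|=|\iota B(\partial I/\iota)|\le C|W|$. Integrating along the segment from $\bar z$ to $z$, we obtain
$$|\Delta f_t|\le C_2e^{C_1V}\varepsilon\int_0^te^{\mu(t-s)/4}|\Delta z_s|\,ds,$$
where $C_2$ depends only on $\lambda_*$ and $(m,w,\beta,\gamma,\eta)$.

Let $\|z\|_*=\sup_{t\le T}e^{-\mu t/2}|z_t|$. It follows that
$$\int_t^Te^{-\mu(s-t)}|\Delta f_s|\,ds\le\frac{8C_2e^{C_1V}\varepsilon}{\mu^2}\,e^{\mu t/2}\|\Delta z\|_* . \tag{10}$$
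Choose $C_0=C_1$ and $c_0=\min\{r_0,\mu^2/(16C_2)\}$. By Lemma A.1, $\mathcal T$ contracts the complete metric space $(\mathcal K_T,\|\cdot\|_*)$ by the factor $1/2$. Banach's theorem gives uniqueness. It also gives the first bound in (3), since $\mathcal K_T$ has diameter at most 1.

**Step 2 (Change of horizon).** Compare $z^T$ with the restriction of $z^{T'}$ to $[0,T]$. Both solve (1)–(2) there, and their terminal values differ by at most 1. Lemma A.1 and (10) give
$$\|\Delta z\|_*\le e^{-\mu T/2}+\tfrac12\|\Delta z\|_* .$$
This is the second bound in (3), and (i) is proved.

**Step 3 (Decay under permanent immunity).** Let the guidelines be constant after time $t_1$, and let $A$ be the corresponding value of $\operatorname{diag}(\lambda^{\mathsf S})B$. Constants may now depend on the data listed in (ii), but not on $T$, $z$ or $\varepsilon\le1$.

Consider (1) on $[0,\infty)$ with $z=0$. Since $\int_0^\infty I^k\le1/\gamma^k$, we have $I\to0$ and $S\downarrow S_\infty>0$. For $t\ge t_1$,
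$$\dot I\ge(\operatorname{diag}(S_\infty)A-\Gamma)I .$$
Pair this with a positive left Perron vector. As $I_{t_1}\neq0$ and $I\to0$, the Perron eigenvalue of this matrix must be negative. We can therefore choose $S^\sharp>S_\infty$ such that $\operatorname{diag}(S^\sharp)A-\Gamma$ has Perron eigenvalue $-2\omega<0$. Let $\pi>0$ be its left Perron vector, and choose $t_0\ge t_1$ with $S_{t_0}<S^\sharp$.

For general $z$, the vector field in (1) differs from the one with $z=0$ by $O(\varepsilon)$, and $S$ is nonincreasing. Hence, for small $\varepsilon$, every $z\in\mathcal K_T$ gives $S_t\le S^\sharp$ on $[t_0,T]$. It follows that $|I_t|\le Ce^{-2\omega t}$ on $[0,T]$.

**Step 4 (Contraction under permanent immunity).** For $x\ge0$, the function $f\mapsto f(\lambda^{\mathsf S}-afx)^+$ is $\lambda^{\mathsf S}$-Lipschitz on $[0,\infty)$. Thus, in each group,
$$|\Delta q|\le\lambda^{\mathsf S}|\Delta f|+a\bar f^{\,2}|\Delta x| . \tag{11}$$
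We also have
$$\Delta\dot I=\bar S\Delta q+q\Delta S-\gamma\Delta I,\qquad\Delta\dot S=-\bar S\Delta q-(q+vy)\Delta S-v\bar S\Delta y .$$
Put $P=\sum_k\pi^k|\Delta I^k|$, $Q=\sum_k\pi^k|\Delta S^k|$ and $N=\sup_{t\le T}e^{\omega t}|\Delta z_t|$. By Step 3 and (11),
$$\dot P\le(-2\omega+C\mathbf 1_{t\le t_0})P+Ce^{-2\omega t}(Q+\varepsilon N),\qquad\dot Q\le CP+C\varepsilon Ne^{-\omega t}.$$
So $E=e^{\omega t}P+Q$ satisfies $E_0=0$ and $\dot E\le Ce^{-\omega t}(E+\varepsilon N)$. Grönwall's inequality gives $E\le C\varepsilon N$, and hence $|\Delta f_t|\le C\varepsilon Ne^{-\omega t}$.

Lemma A.1, now with $\mu=0$, yields
$$|(\mathcal Tz-\mathcal T\bar z)_t|\le C\omega^{-1}\varepsilon Ne^{-\omega t}.$$
For small $\varepsilon$ this is a contraction in the norm $\sup_te^{\omega t}|z_t|$, with a factor independent of $T$. ∎

## D. The Uniqueness Horizon

**Proof of Theorem 3.** Since $\dot I^k\le b|I|-\gamma^kI^k$, every solution of (1) has $|I_t|\le J_t$ and $|f_t|\le bJ_t$. For two inputs $z,\bar z\in\mathcal K_T$,
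$$\Delta\dot I=\bar S\Delta q-(\gamma+q)\Delta I-q\Delta R,\qquad\Delta\dot R=\gamma\Delta I-\eta\Delta R-vy(\Delta I+\Delta R)+v\bar S\Delta y .$$
Let $N=\max_k\max\{|\Delta I^k|,|\Delta R^k|\}$, so that $|\Delta f|\le bN$.

- If $|\Delta I^k|=N$, the terms containing $q$ cannot increase $N$. By (11), $\dot N\le(b-\gamma^k)N+2a^kb^2J^2|\Delta z|$.
- If $|\Delta R^k|=N$, the term containing $vy$ cannot increase $N$. So $\dot N\le(\gamma^k-\eta^k)N+v^k|\Delta z|$.

Writing $h_r=\max_k\max\{2a^kb^2J_r^2,v^k\}$, we conclude that
$$N_s\le\int_0^se^{(\sigma+\mu)(s-r)}h_r|\Delta z_r|\,dr .$$
Lemma A.1 now gives
$$e^{-\mu t}|(\mathcal Tz-\mathcal T\bar z)_t|\le b\int_t^T\!\!\int_0^se^{\sigma(s-r)}h_r\,e^{-\mu r}|\Delta z_r|\,dr\,ds .$$
Thus $\mathcal T$ has Lipschitz constant at most $\Theta(T)$ in the norm $\sup_te^{-\mu t}|z_t|$, and Banach's theorem applies. ∎

**Proof of Theorem 4.** Put $g=b-\gamma$. The hypotheses give $\mu=\eta$ and $\sigma=g-\eta>\eta$. Also
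$$\Theta(T)\le b\max\{1,2b^2\}\,\sigma^{-2}\varepsilon e^{\sigma T},$$
so Theorem 3 proves the lower bound on $T^*(\varepsilon)$.

For the upper bound we construct two self-confirming expectations, a familiar source of multiplicity in MFGs [15]. Constants depend only on $b,\gamma,\eta$, and $\varepsilon$ is taken sufficiently small.

**Step 0 (The instance).** Take two groups with $m^k=\frac12$, $w\equiv1$, $\beta^k=2b$ and $a^k=v^k=\varepsilon$. Group 1 starts infected and group 2 starts susceptible. Define
$$f^\circ_t=b(1-t)^+e^{-\gamma t},\qquad i_*=\frac{g^2}{8b^2},\qquad f_*=bi_*e^{-\gamma},\qquad d_*=\tfrac23(1-e^{-\gamma}),$$
$$y_*=\tfrac12f_*d_*e^{-(f_*/2+\eta+1)},\qquad c_1=\tfrac12e^{-2\gamma}\int_0^1(f^\circ_t)^2dt .$$
Choose $L$ so that $\frac16c_1y_*e^{L-2g-1}=i_*$, and set
$$\tau=\frac{\log(1/\varepsilon)+L}\sigma,\qquad\delta=\tfrac16y_*e^{-\eta\tau}<\tfrac16 .$$
The guidelines for the recovered play no role. The others are
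$$\lambda^{1,\mathsf S}_t=0,\qquad\lambda^{1,\mathsf I}_t=(1-t)^+,\qquad\lambda^{2,\mathsf I}_t=\min\{1,(t-1)^+\},\qquad\lambda^{2,\mathsf S}_t=\varepsilon(1-\delta)f^\circ_t+\lambda^{2,\mathsf I}_t .$$
They are continuous, take values in $[0,1]$, and have total variation at most 4. The row sums of $B_t$ are at most $b$.

Group 1 has no new infections, so $I^1_t=e^{-\gamma t}$. From now on, unindexed state variables and incentives refer to group 2. Then
$$f=f^\circ+b\lambda^{2,\mathsf I}I,\qquad\text{and}\qquad q=\varepsilon(f^\circ)^2(1-\delta-x)^+\ \text{ on }[0,1]. \tag{12}$$
Fix $T\ge\tau+2$ and define
$$\mathcal K^+=\{z\in\mathcal K_T:x\ge1-\delta\text{ on }[0,1]\},\qquad\mathcal K^-=\{z\in\mathcal K_T:x\le1-2\delta\text{ on }[0,1]\}.$$
These sets are disjoint, nonempty, closed and convex. We show that both are invariant, writing $\tilde x,\tilde y,\tilde d$ for the group 2 components of $\mathcal Tz$.

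**Step 1 (No outbreak on $\mathcal K^+$).** By (12), $I\equiv0$ and $f=f^\circ$. Hence $\tilde y=0$ on $[1,T]$, and (4) gives $\tilde y\le\varepsilon b^2$ on $[0,1]$. By (5), for $t\le1$,
$$1-\tilde x_t=1-\tilde d_t+\tilde y_t\le e^{-\gamma\tau}+(1+\eta)b^2\varepsilon\le\delta/2 .$$
The last inequality holds for small $\varepsilon$ because $\varepsilon=e^{L-\sigma\tau}$ and $\gamma,\sigma>\eta$.

**Step 2 (An outbreak on $\mathcal K^-$).** On $[0,1]$ we have $\varepsilon\delta(f^\circ)^2\le q\le\varepsilon b^2$ and $S\ge\frac12$. Therefore $I_2\ge c_1\varepsilon\delta$, while $I_t\le C\varepsilon$ for $t\le2$.

For $t\ge2$, both guidelines of group 2 equal 1. So $f=bI$, and the socialization level of its susceptibles is at least $1-\varepsilon b$. Moreover,
$$1-S_t\le\int_0^t(q+\varepsilon)\le C\varepsilon t+b\int_2^tI .$$
Consequently, for $2\le t\le\tau$,
$$\frac d{dt}\log I_t\ge g-C\varepsilon\tau-b^2\int_2^tI_s\,ds . \tag{13}$$

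Suppose that $I<i_*$ throughout $[2,\tau]$. As long as $\frac d{dt}\log I\ge g/2$, we have $\int_2^tI\le2I_t/g$, and (13) improves the lower bound to $3g/4-C\varepsilon\tau>g/2$. By continuity, both bounds hold on all of $[2,\tau]$. Integrating (13) gives
$$\log I_\tau\ge\log(c_1\varepsilon\delta)+g(\tau-2)-C\varepsilon\tau^2-\frac{4b^2i_*}{g^2}\ge\log(c_1\varepsilon\delta)+g(\tau-2)-1 .$$
Since $\varepsilon\delta e^{g\tau}=\frac16y_*e^L$, the right-hand side equals $\log i_*$, a contradiction. So $I_{t_*}\ge i_*$ for some $t_*\in[2,\tau]$.

**Step 3 (The outbreak confirms the expectation).** On $[t_*,t_*+1]\subset[2,T-1]$ we have $f\ge f_*$. By (5), $-\dot{\tilde d}\ge\gamma-(\gamma+\eta)\tilde d$, so $\tilde d\ge d_*$ on this interval. By (4),
$$H_t(f\tilde x)\ge\tfrac12f\tilde x\ge\tfrac12f_*(d_*-\tilde y)$$
there. Hence
$$-\dot{\tilde y}\ge\tfrac12f_*d_*-(\tfrac12f_*+\eta+1)\tilde y,$$
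which gives $\tilde y_{t_*}\ge y_*$.

At all earlier times $-\dot{\tilde y}\ge-(\eta+\varepsilon)\tilde y$. For $t\le1$ we conclude that
$$\tilde y_t\ge y_*e^{-(\eta+\varepsilon)\tau}\ge3\delta,\qquad\text{so}\qquad\tilde x_t\le1-3\delta .$$

**Step 4 (Conclusion).** Both $\mathcal K^+$ and $\mathcal K^-$ are invariant, so by Proposition 1 each contains an equilibrium. Thus $T^*(\varepsilon)\le\tau+2$.

Steps 1 and 3 leave margins $\delta/2$ and $\delta$. For fixed $\varepsilon$ and $T$, Grönwall's inequality shows that $\mathcal Tz$ depends continuously on the guidelines in the uniform norm, uniformly over $z\in\mathcal K_T$. Both sets therefore remain invariant when each guideline is replaced by its maximum with a sufficiently small $\lambda_*>0$. ∎
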